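# Identification of the direction of time in neuronal avalanche activity: An exact inequality and a detection threshold for a driven network

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuronal avalanches are usually summarised by their sizes, durations and waiting times, whose distributions do not change when a recording is played backwards. We ask whether the firing itself has a direction of time in the driven, fully connected network of $N$ two-state neurons studied by Hartley et al. The number of active neurons in this model obeys detailed balance. We prove nevertheless that, for every $N\ge2$ and every strictly increasing concave activation function, three spikes are more likely to be separated by a short gap and then a long gap than by the same gaps in the opposite order. We then determine how much data is needed to see a direction. Suppose that the activation function is also smooth, the coupling is of order one, the input is at least of order $1/N$, and the mean field fixed point relaxes more slowly than a neuron deactivates. This covers critical, subcritical and moderately supercritical networks. As $N\to\infty$, the direction of a stationary pooled recording with $n$ expected spikes can then be identified with vanishing error if and only if $n/N^2\to\infty$. When $n/N^2\to0$, the whole pooled spike train is indistinguishable, in total variation, from Poisson firing whose rate follows an explicit reversible diffusion. On such recordings no avalanche statistic can separate the critical network from uncoupled Poisson neurons sharing this input.

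## Introduction

Cascades of firing with approximately power-law statistics, known as neuronal avalanches [1], are a main source of evidence for the idea that neuronal networks operate near a critical state. Hartley et al. [2] examined this evidence in a finite, continuously driven, excitatory version of the model of Benayoun et al. [3]. They pooled the spikes of all neurons and cut the resulting train into avalanches at unusually long gaps. They then studied avalanche sizes, durations and inter-avalanche intervals (IAIs), and derived the IAI distribution exactly. All three distributions are blind to the direction in which the recording is played.

The direction of time has been studied in other settings. Irreversibility has been measured in retinal spike trains [4], and asymmetric avalanche profiles have been derived for cascades on heterogeneous networks [5]. Third-order correlations are a classical means of detecting it [6,7].

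There are two reasons to expect no such effect in the present model. Firstly, the number of active neurons is a birth–death chain and is therefore reversible [8]. This does not settle the matter, because reversal exchanges spikes with deactivations and only spikes are recorded. Secondly, the spike train is itself reversible in the classical solvable cases. For a constant birth rate this is Burke's theorem [8]. For a stationary linear birth–death process with immigration, Clifford and Wei [9] showed that the deaths form a Poisson process with a random rate (a Cox process), the rate being a reversible diffusion. That linear process is the usual branching approximation to a driven network [10]. Any direction of time must therefore come from the finite size of the system.

A related debate concerns whether avalanche statistics are evidence of interaction at all. Touboul and Destexhe [11] and Priesemann and Shriki [12] reproduced several of these statistics using independent neurons with a common fluctuating rate. Those results match selected statistics, whereas the result of Clifford and Wei matches the entire spike train but requires linear rates. We know of no corresponding result for the finite network.

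We therefore address three questions:

1. Does the spike train of the finite network have a direction of time, and which way does it point?
2. For how long can a reversible common input imitate the entire spike train?
3. How many spikes are needed to identify the direction, and does proximity to the critical state change this number?

For increasing concave activation functions, we answer the first with an inequality valid at every system size and every pair of lags (Theorem 1). In the parameter region (H) defined below, the answer to the other two is of order $N^2$ spikes, whatever the distance from the critical state (Theorems 2 and 3). The main new steps are an exact formula for the asymmetry of spike triplets and a construction in which the firing rate is replaced by its tangent at a diffusing point.

## The model

Each of $N\ge2$ neurons is active or quiescent. An active neuron deactivates at rate $\alpha$, and we choose the unit of time so that $\alpha=1$. When $a$ neurons are active, each quiescent neuron fires, and becomes active, at rate $f(wa/N+h)>0$. Here $f$ is the activation function, $w>0$ the coupling and $h>0$ the external input. The number $A_t$ of active neurons thus falls by one at rate $a$ and rises by one at rate $b_a=b(a)$, where
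$$b(x)=(N-x)f(wx/N+h).$$
The network is taken to be stationary. Its distribution $\pi$ satisfies
$$\pi_ab_a=(a+1)\pi_{a+1}.\tag{1}$$

For functions on $\{0,\dots,N\}$ put $\nabla v(a)=v(a+1)-v(a)$ and
$$Uv(a)=b_av(a+1),\qquad Dv(a)=av(a-1),\qquad Gv(a)=Uv(a)+Dv(a)-(b_a+a)v(a).$$
Throughout, terms with an index out of range have coefficient zero and are omitted. By (1), $U$ and $D$ are adjoint for the inner product $\langle u,v\rangle=\sum_a\pi_au(a)v(a)$, and the generator $G$ is self-adjoint.

### Spike trains and their reversal

The *spike train* is the set of times at which $A$ rises. As in the avalanche analysis of [2], the identity of the firing neuron is discarded. Let $P_T$ be the law of the spike train on $[0,T]$, and $P_T^{\leftarrow}$ its law after the reflection $t\mapsto T-t$. Since $A$ is reversible, $P_T^{\leftarrow}$ is also the law of the deactivation times. The expected number of spikes is
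$$n=T\,\mathbb Eb(A)=T\,\mathbb EA.$$

We compare laws by the total variation distance $d(P,P')=\sup_E|P(E)-P'(E)|$. If a fair coin decides whether a recording is played forwards or backwards, the best possible guess is wrong with probability $\frac12\big(1-d(P_T,P_T^{\leftarrow})\big)$.

### The parameter region

The mean field equation is $\dot x=\mu(x)$, with $\mu(x)=b(x)-x$. When $b$ is concave it has a unique fixed point $\sigma\in(0,N)$, with eigenvalue $\mu'(\sigma)=-\ell<0$. Theorems 2 and 3 assume that $b$ is twice continuously differentiable on $[0,N]$ and that, for some $K\ge1$,
$$\frac1{KN}\le-b''\le\frac KN,\qquad b(0)\ge\frac1K,\qquad \ell<1.\tag{H}$$

For the linear activation function $f(x)=x$ we have
$$-b''=2w/N,\qquad b(0)=hN,\qquad \ell^2=(w-1-h)^2+4wh.$$
If $h=c/N$, with $c>0$ and $0<w<2$ fixed, then (H) holds for all large $N$ with $K$ independent of $N$. This includes the critical case $w=1$ and the subcritical and supercritical cases of [2]. The same is true of their critically tuned saturating function, which in our units is $f(x)=2\tanh(x/2)$ with $w=1$.

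Under (H), $C$ denotes a positive constant that may change from line to line. It depends only on $K$ and, where a norm $\|\cdot\|_p$ appears, on $p$. In Appendix 1 we prove that
$$\sigma\ge\ell\sigma\ge1/K,\qquad \sigma/\ell\le2KN,\qquad |b'|\le1+K,\qquad b(x)\le\sigma+x,\tag{2}$$
$$\operatorname{Var}_\pi v\le\frac C\ell\sum_{a<N}\pi_ab_a\big(\nabla v(a)\big)^2\quad\text{for every }v,\tag{3}$$
$$\|A\|_p\le C\sigma,\quad \|\mu(A)\|_p\le C\sqrt{\ell\sigma},\quad \mathbb EA\ge\sigma/C,\quad \mathbb E[A(A-1)]\ge\sigma^2/C.\tag{4}$$

### Derivation of the asymmetry of spike triplets

Let $\rho(s,t)$ be the density of triplets of spikes, not necessarily consecutive, at times $0$, $s$ and $s+t$. The Markov property gives
$$\rho(s,t)=\langle1,Ue^{sG}Ue^{tG}U1\rangle.$$
A reversible spike train would have $\rho(s,t)=\rho(t,s)$. We now calculate the difference, without assuming (H).

#### A network of two neurons

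When $N=2$, three spikes require an intervening deactivation. For short gaps the leading paths are $0\to1\to0\to1\to2$ and $0\to1\to2\to1\to2$. Hence
$$\rho(s,t)=2\pi_0b_0b_1\big[f(h)\,s+f(h+w/2)\,t\big]+O\big((s+t)^2\big).$$
If $f$ is strictly increasing, the second gap carries the larger coefficient, so short followed by long is favoured.

#### Networks of arbitrary size

Write $\iota(a)=a$ and $m_t=e^{tG}\iota$, so that $m_t(a)=\mathbb E[A_t\mid A_0=a]$. Then $g_t=\nabla m_t$ is the mean additional activity at time $t$ caused by one additional active neuron. Since $D1=\iota$ and $U1=b=(I+G)\iota$,
$$\rho(s,t)=\langle m_s,U(I+G)m_t\rangle.$$
Thus $\rho(s,t)-\rho(t,s)=\mathcal B(m_s,m_t)$, where
$$\mathcal B(u,v)=\langle u,U(I+G)v\rangle-\langle v,U(I+G)u\rangle.$$

This antisymmetric form vanishes when either argument is constant, because
$$\mathcal B(1,v)=\langle(I+G)\iota,v\rangle-\langle v,b\rangle=0.$$
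It is therefore determined by its values on the steps $e_i=\mathbf 1_{\{a>i\}}$. For $i<j$ we have $\mathcal B(e_i,e_j)=-\mathcal B(1-e_i,e_j)$. The only non-zero entries of $U(I+G)$ are in positions $(a,a)$, $(a,a+1)$ and $(a,a+2)$, the last being $b_ab_{a+1}$. It follows that
$$\mathcal B(e_i,e_{i+1})=-\pi_ib_ib_{i+1},\qquad \mathcal B(e_i,e_j)=0\quad(j>i+1).$$
Expanding $m_t=m_t(0)+\sum_ig_t(i)e_i$ gives, for any activation function,
$$\rho(s,t)-\rho(t,s)=\sum_{a=0}^{N-2}\pi_ab_ab_{a+1}\big[g_s(a+1)g_t(a)-g_s(a)g_t(a+1)\big].\tag{5}$$

#### The sign of the asymmetry

Taking differences in $\dot m=Gm$ gives the standard gradient equation of a birth–death chain (see [13]):
$$\dot g(a)=b_{a+1}g(a+1)-(b_a+a+1)g(a)+ag(a-1),\qquad g_0\equiv1.\tag{6}$$
A tridiagonal linear system with positive off-diagonal coefficients takes a non-zero, non-negative initial vector to a strictly positive one at every later time. In particular $g_t>0$.

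For $0\le a\le N-2$ put $r_a(t)=g_t(a+1)/g_t(a)$ and $y_a=-\dot r_a/r_a$. The bracket in (5) equals
$$g_s(a)g_t(a)\big[r_a(s)-r_a(t)\big].\tag{7}$$
From (6),
$$y_a=b_{a+1}r_a-b_{a+2}r_{a+1}+\frac a{r_{a-1}}-\frac{a+1}{r_a}+b_{a+1}-b_a+1.\tag{8}$$
Differentiating and using $\dot r_a=-r_ay_a$ gives
$$\dot y_a=b_{a+2}r_{a+1}\,y_{a+1}+\frac a{r_{a-1}}\,y_{a-1}-\Big(b_{a+1}r_a+\frac{a+1}{r_a}\Big)y_a.\tag{9}$$
This system also has positive off-diagonal coefficients. Writing $f_a=f(wa/N+h)$, its initial value is
$$y_a(0)=\kappa_a:=2b_{a+1}-b_a-b_{a+2}=2\nabla f_a+(N-a-2)(\nabla f_a-\nabla f_{a+1}).$$
If $f$ is strictly increasing and concave, or if (H) holds, every $\kappa_a$ is positive. Then $y_a>0$ at all times, each $r_a$ is strictly decreasing, and (7) is positive for $s<t$.

#### The binned firing rate

Let $B_1$ and $B_2$ be the spike counts in consecutive bins of width $\Delta$. By stationarity,
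$$\mathbb E(B_2-B_1)^3=3\,\mathbb E\big[B_1(B_1-1)B_2-B_1B_2(B_2-1)\big].$$
Let $k(s,t)$ be the length of the set $\{x>0:x+s<\Delta,\ 0<t-x<\Delta\}$. It measures the placements of a triplet with two spikes in the first bin and one in the second. The two expectations on the right are $2\iint\rho(s,t)k(s,t)$ and $2\iint\rho(t,s)k(s,t)$, so
$$\mathbb E(B_2-B_1)^3=6\iint_{0<s<t}\big[\rho(s,t)-\rho(t,s)\big]\big[k(s,t)-k(t,s)\big]\,ds\,dt.\tag{10}$$
The last bracket equals $t-s$ when $t<\Delta$. It is non-negative when $t\ge\Delta$, since then $k(t,s)=0$. We have proved the following.

**Theorem 1.** *Let $N\ge2$ and $w,h>0$, and let $f$ be positive, strictly increasing and concave on $[h,h+w]$. Then*
$$\rho(s,t)>\rho(t,s)\qquad\text{for all }0\le s<t.$$
*Moreover, $\mathbb E(B_2-B_1)^3>0$ for every bin width.*

### Comparison with a reversible common input

From now on we assume (H). We construct a reversible spike train and bound its distance from that of the network.

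Since $b'(\sigma)=1-\ell>0$, the maximum of $b$ lies at a point $x_1\in(\sigma,N)$. On $[0,x_1]$ consider the diffusion
$$d\Lambda_t=\mu(\Lambda_t)\,dt+\sqrt{2\Lambda_tb'(\Lambda_t)}\,dW_t,\tag{11}$$
with generator $\mathcal L=xb'(x)\partial_x^2+\mu(x)\partial_x$. For linear $f$ this is a rescaled Wright–Fisher diffusion with mutation and selection.

The noise coefficient is $\frac12$-Hölder and vanishes at the endpoints, where the Lipschitz drift points strictly inwards. By standard one-dimensional theory [14], (11) has a unique solution and each endpoint is inaccessible or instantaneously reflecting. The solution is reversible with respect to the integrable density proportional to
$$\frac1{xb'(x)}\exp\int_\sigma^x\frac{\mu(z)}{zb'(z)}\,dz.$$

Take $\Lambda$ stationary, and let $R_T$ be the law on $[0,T]$ of a Poisson process with rate $\Lambda$. This is the pooled output of $N$ uncoupled Poisson neurons with common rate $\Lambda/N$. It is invariant under reflection.

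#### A moving tangent

We use Poisson mixtures, as in [9,15]. For integers $a\ge0$ and $x\in[0,x_1]$ let
$$p_a(x)=e^{-x}x^a/a!,\qquad \beta_a(x)=b(x)+b'(x)(a-x).$$
Thus $\beta_a(x)$ is the tangent to $b$ at $x$, evaluated at $a$, and $b(0)\le\beta_a(x)\le C(N+a)$. The identities $p_a'=p_{a-1}-p_a$ and $xp_a'=(a-x)p_a$, with $p_{-1}=0$, give
$$\mathcal Lp_a-xp_a=\beta_{a-1}p_{a-1}-(\beta_a+a)p_a,\qquad xp_a=(a+1)p_{a+1}.\tag{12}$$

For a finite set $\omega\subset[0,t]$ define
$$\eta_t^\omega(v)=\mathbb E\Big[v(\Lambda_t)\,e^{-\int_0^t\Lambda_u du}\prod_{u\in\omega}\Lambda_u\Big].$$
Let $d\omega$ be Lebesgue measure on ordered tuples, summed over their length. Then $\eta_t^\omega(1)$ is the density of $R_t$, and $\int\eta_t^\omega(v)\,d\omega=\mathbb Ev(\Lambda_t)$. Following the usual filtering device for point processes [16], put
$$q_t^\omega(a)=\eta_t^\omega(p_a),\qquad \bar\beta_t^\omega(a)=\eta_t^\omega(\beta_ap_a)/\eta_t^\omega(p_a).$$

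Between points of $\omega$, Itô's formula gives $\frac d{dt}\eta_t^\omega(v)=\eta_t^\omega(\mathcal Lv-xv)$. By (12),
$$\dot q(a)=\bar\beta(a-1)q(a-1)-\big(\bar\beta(a)+a\big)q(a).\tag{13}$$
Adding a point at the current time replaces $q(a)$ by $(a+1)q(a+1)$.

Now let $A'$ be a process on the non-negative integers with initial law $q_a=\mathbb Ep_a(\Lambda_0)$. It falls by one at rate $A'$ and rises by one at rate $\bar\beta_t^\omega(A')$, where $\omega$ is the set of times of its own previous falls. These rates grow at most linearly, so there is no explosion.

The joint density of $(\omega,A'_t)$ has the same initial value as $q_t^\omega$, obeys (13) between falls, and has the same update at a fall. Since (13) is triangular, its solution is unique, and this joint density equals $q_t^\omega(a)$. Summing over $a$ shows that **the times at which $A'$ falls have exactly the law $R_T$.**

#### The error made by the tangent

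The discrepancy between the rates of $A'$ and those of the network is controlled by
$$\varepsilon=\sum_{a<N}\frac{\mathbb E\big[p_a(\Lambda)(\beta_a(\Lambda)-b_a)^2\big]}{b_a}.$$
For $a<N$, condition (H) and $b(N)=0$ give
$$0\le\beta_a(x)-b_a\le\frac{K(a-x)^2}{2N},\qquad b_a\ge\frac{(a+1)(N-a)}{2KN}\ge\frac1{2K}.$$

Expanding $b$ about its maximum gives $x_1^2/(2KN)\le b(x_1)\le K(N-x_1)^2/(2N)$, so $x_1\le KN/(K+1)$. Let $N'$ be the midpoint between this bound and $N$. The Poisson Chernoff bound gives
$$\sum_{a>N'}p_a(x)\le e^{-N/C}\qquad(0\le x\le x_1).\tag{14}$$

For $a\le N'$ we have $b_a\ge(a+1)/C$. Also,
$$\sum_{a\ge0}p_a(x)\frac{(a-x)^4}{a+1}\le C(1+x).$$
This is immediate for $x\le1$. For $x\ge1$ it follows from $p_a/(a+1)=p_{a+1}/x$ and the Poisson fourth moment.

Finally, stationarity and concavity give $0=\mathbb E\mu(\Lambda)\le\ell(\sigma-\mathbb E\Lambda)$, so $\mathbb E\Lambda\le\sigma$. Together these bounds yield
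$$\varepsilon\le\frac{C(1+\sigma)}{N^2}+CN^2e^{-N/C}\le\frac{C\sigma}{N^2}.\tag{15}$$

#### The distance between the spike trains

We first compare the initial laws. From $\mathbb E\mathcal Lp_a(\Lambda)=0$, (12) and induction on $a$,
$$(a+1)q_{a+1}=\mathbb E[\beta_a(\Lambda)p_a(\Lambda)]=:\hat\beta_aq_a.$$
Take $v(a)=\sqrt{q_a/\pi_a}$. By (1) and Jensen's inequality,
$$\sum_{a<N}\pi_ab_a(\nabla v(a))^2=\sum_{a<N}q_a\Big(\sqrt{\hat\beta_a}-\sqrt{b_a}\Big)^2\le\varepsilon.$$
Using (3), (14), (15) and (2), we obtain
$$d(q,\pi)^2\le1-\Big(\sum_{a\le N}\sqrt{q_a\pi_a}\Big)^2=\operatorname{Var}_\pi v+\sum_{a>N}q_a\le\frac CN.\tag{16}$$

Next, let $A''$ follow $A'$ until the first time $\tau$ at which $A'\ge N$, and then evolve from state $N$ with the rates of the network. If $\tau=0$, it starts at $N$. Let $R'$ be the law of its falls on $[0,T]$. The expected number of jumps of $A'$ from $N-1$ to $N$ is $T\hat\beta_{N-1}q_{N-1}=TNq_N$. By (14),
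$$d(R_T,R')\le\mathbb P(\tau\le T)\le(1+TN)e^{-N/C}.\tag{17}$$

Let $P'$ be the law of the deactivations of the network started from the law of $A''_0$. By (16), $d(P',P_T^{\leftarrow})\le CN^{-1/2}$.

The processes behind $R'$ and $P'$ differ only in their upward rates before $\tau$. Relative entropy cannot increase when only the falls are kept. The likelihood formula for jump processes [16] therefore gives
$$\mathrm{KL}(R'\|P')\le\mathbb E\int_0^{T\wedge\tau}\Big(\bar\beta\log\frac{\bar\beta}b-\bar\beta+b\Big)dt\le\mathbb E\int_0^T\mathbf 1_{\{A'_t<N\}}\frac{(\bar\beta-b)^2}b\,dt,$$
where both rates are evaluated at $A'_t$. Jensen's inequality gives $(\bar\beta_t^\omega(a)-b_a)^2q_t^\omega(a)\le\eta_t^\omega\big((\beta_a-b_a)^2p_a\big)$. Integrating over $\omega$, and using (15) and (4),
$$\mathrm{KL}(R'\|P')\le T\varepsilon\le Cn/N^2.\tag{18}$$

Suppose that $n\le N^2$. Since $T\le Cn$, the bound in (17) is at most $CN^{-1/2}$. Pinsker's inequality, $d^2\le\mathrm{KL}/2$, then gives $d(P_T^{\leftarrow},R_T)\le C\sqrt{n+N}/N$. For $n>N^2$ this bound is trivial.

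We also have the entropy inequality $R'(E)\log(1/P'(E))\le\mathrm{KL}(R'\|P')+\log2$ for every event $E$. If $N\to\infty$ with $n/N^2$ bounded, (16)–(18) therefore show that events of vanishing $P_T^{\leftarrow}$-probability have vanishing $R_T$-probability. As $R_T$ is invariant under reflection, both conclusions also hold for $P_T$.

**Theorem 2.** *Assume (H), and let $R_T$ be the law of Poisson firing with the stationary rate (11). For every $T>0$,*
$$d(P_T,R_T)=d(P_T^{\leftarrow},R_T)\le C\,\frac{\sqrt{n+N}}N.$$
*Moreover, let $N\to\infty$ with $K$ fixed and $n/N^2$ bounded. If events $E_N$ satisfy $P_T(E_N)\to0$, or $P_T^{\leftarrow}(E_N)\to0$, then $R_T(E_N)\to0$.*

### The number of spikes needed to identify the direction

It remains to show that the direction does become visible on the scale of $N^2$ spikes. For $T\ge2$, place $\lfloor T\rfloor$ consecutive bins of unit width centrally in $[0,T]$, with spike counts $B_k$. We use the familiar cubic statistic [7],
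$$S=\sum_{k=1}^{\lfloor T\rfloor-1}(B_{k+1}-B_k)^3,$$
which changes sign under reflection. Appendix 2 proves that
$$\mathbb ES\ge\frac{T\sigma^2}{CN},\qquad \operatorname{Var}S\le CT\sigma^3.\tag{19}$$
Since $n\le CT\sigma$, it follows that $\operatorname{Var}S/(\mathbb ES)^2\le CN^2/n$. Chebyshev's inequality gives $P_T(S\le0)\le CN^2/n$. The Cauchy–Schwarz inequality gives
$$(2\,\mathbb ES)^2=\Big(\int S\,d(P_T-P_T^{\leftarrow})\Big)^2\le2\,\mathbb E[S^2]\cdot2\,d(P_T,P_T^{\leftarrow}),$$
and hence $d(P_T,P_T^{\leftarrow})\ge n/(n+CN^2)$. An upper bound follows from Theorem 2 and the triangle inequality.

Lastly, suppose that $d(P_T,P_T^{\leftarrow})\to1$ along a sequence with $N\to\infty$ and $n/N^2$ bounded. There would then be events with $P_T(E_N)\to0$ and $P_T^{\leftarrow}(E_N^c)\to0$. By Theorem 2, both $E_N$ and its complement would have vanishing $R_T$-probability, which is impossible. This proves our final result.

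**Theorem 3.** *Assume (H) and $T\ge2$. Then*
$$\frac n{n+CN^2}\le d(P_T,P_T^{\leftarrow})\le C\,\frac{\sqrt{n+N}}N,$$
*and the sign of $S$ identifies the direction with error probability at most $CN^2/n$. Along any sequence of such networks and recordings with $N\to\infty$ and $K$ fixed,*
$$d(P_T,P_T^{\leftarrow})\to0\iff n/N^2\to0,\qquad d(P_T,P_T^{\leftarrow})\to1\iff n/N^2\to\infty.$$

## Discussion

For the stationary, pooled spike train of the driven network, the three questions have the following answers.

1. With a strictly increasing concave activation function, short gaps tend to precede long ones at every pair of lags. Changes in the binned firing rate are positively skewed at every bin width.
2. Under (H), an explicit reversible common input imitates the entire spike train for $o(N^2)$ spikes. No reversible process does so on a longer scale, since any reflection-invariant law is at distance at least $\frac12d(P_T,P_T^{\leftarrow})$ from $P_T$.
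3. Under (H), the direction becomes visible on the scale of $N^2$ spikes, uniformly in the distance from the critical state.

### Scope of the results

#### The activation function

Formula (5) holds for any activation function, but monotonicity alone does not fix its sign. At short lags its leading term is $(t-s)\sum_a\pi_ab_ab_{a+1}\kappa_a$. For $N=3$ and $f_0=f_1<f_2<\frac12$, the sum equals $2\pi_2(f_2-f_1)(2f_2-1)$, which is negative. A threshold-like response can therefore reverse the asymmetry. The quadratic activation function of [2] is not covered by our theorems.

#### The external input

Theorem 1 holds at every positive input. The constants in Theorems 2 and 3 depend on a lower bound for $b(0)$, so these theorems do not describe the limit $hN\to0$. Nor do they cover networks with $\ell\ge1$. We have determined the order of the threshold but not its constant, and we give no numerical guarantee at a particular system size.

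#### Connectivity and the recorded signal

Appendix 3 shows that an excitatory network of any connectivity has an irreversible spike train as soon as it has one connection. Our inequality and threshold use full connectivity. They also concern pooled spikes, and a raster that retains the identity of each neuron contains more information. Theorem 1 counts all triplets of spikes and makes no assertion about the mean profile of avalanches of a given duration.

### Markers of criticality

Consider the linear network with $w=1$ and $h=c/N$. Its firing rate and relaxation time are both of order $\sqrt N$, so one relaxation time contains of order $N$ spikes. Theorem 2 therefore applies to any recording of $o(N)$ relaxation times, which is long enough to sample finite-size effects many times over.

Avalanche sizes, durations, IAIs and their detrended fluctuation plots are all functions of the pooled spike train, under either binning method discussed in [2]. On such a recording, even their joint distribution is asymptotically the same as for uncoupled neurons driven by (11). On recordings of many more than $N^2$ spikes, the skewness of changes in the firing rate does reveal a difference. It does so on both sides of the critical point, however, and so it is not itself a marker of criticality.

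## Appendix 1: Estimates for the stationary network

### The mean field drift

Taylor's theorem at $\sigma$ gives
$$b(0)+\frac{\sigma^2}{2KN}\le\ell\sigma\le b(0)+\frac{K\sigma^2}{2N}.\tag{20}$$
Concavity gives $b(x)\le\ell\sigma+(1-\ell)x$. With $0<b'(\sigma)<1$ and $|b''|\le K/N$, these facts prove (2).

On $[0,\sigma]$, comparison with the chord gives $\mu(x)\ge(1-x/\sigma)\big(b(0)+x\sigma/(2KN)\big)$. Using (20) there, and the tangent at $\sigma$ for larger $x$, we find
$$\mu(x)\ge\frac{(1-x/\sigma)(1+\ell x)}C\quad(x\le\sigma),\qquad -\mu(x)\ge\ell(x-\sigma)\quad(x\ge\sigma).\tag{21}$$

### The relaxation rate

We prove (3) through a discrete Hardy inequality, a standard approach for birth–death chains [17]. Let $a_*=\lfloor\sigma\rfloor$ and $J_a=\pi_ab_a$, with $J_{-1}=J_N=0$. By (1), $J_a-J_{a-1}=\pi_a\mu(a)$. Thus $J$ is non-decreasing up to $a_*$ and non-increasing afterwards. Write $\pi[x,y]=\mathbb P(x\le A\le y)$.

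For $1\le i\le a_*+1$, let $j$ be the largest integer strictly below $i/2$. Then $j\le\sigma/2$, so (21) gives $\pi[0,j]\le CJ_j$. Also $\pi[j+1,i]=\sum_{a=j+1}^iJ_{a-1}/a\ge J_j/2$. Including the trivial case $i=0$, we obtain
$$\pi[0,i]\le C\,\pi[i/2,i]\qquad(0\le i\le a_*+1).\tag{22}$$

Put $H_i=\pi[0,i]$ for $i<a_*$ and $H_i=\pi[i+1,N]$ for $i\ge a_*$. We claim that
$$H_i\le\frac{CJ_i}{\sqrt{\ell(i+1)}}=C\sqrt{J_i\pi_{i+1}/\ell}.\tag{23}$$
We use the elementary inequality $(\sum_{k\ge1}z_k)^2\le2(\max_kz_k)\sum_kkz_k$ for $z_k\ge0$, and consider three cases.

- **$i<a_*$.** For $i/2\le a\le i$ we have $b_a\ge\max(a,1/K)$, so $\pi_a\le CJ_i/(i+1)$. Since $\sigma\ge i+1$, (21) gives $\mu(a)\ge\ell(i+1-a)/C$. Hence $\sum_{i/2\le a\le i}(i+1-a)\pi_a\le CJ_i/\ell$. The elementary inequality and (22) give (23).
- **$i>a_*$.** For $a>i$ we have $\pi_a=J_{a-1}/a\le J_i/(i+1)$. By (21), $\ell\sum_{a>i}(a-i)\pi_a\le-\sum_{a>i}\pi_a\mu(a)=J_i$. The elementary inequality again gives (23).
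- **$i=a_*$.** Use $H_i=J_i/(i+1)+H_{i+1}$ and the previous case.

Now let $v(a_*)=0$ and $\mathcal E=\sum_iJ_i(\nabla v(i))^2$. Telescoping $v^2$ from $a_*$, and applying (23) and the Cauchy–Schwarz inequality,
$$\|v\|_2^2\le\sum_iH_i\Big[(\nabla v(i))^2+2|v(i+1)\nabla v(i)|\Big]\le\frac{C\mathcal E}\ell+C\sqrt{\frac{\mathcal E}\ell}\,\|v\|_2.$$
Therefore
$$\|v\|_2^2\le C\mathcal E/\ell\qquad\text{whenever }v(a_*)=0,\tag{24}$$
which implies (3).

### Moments

Let $(A)_k=A(A-1)\cdots(A-k+1)$. By (1), $\mathbb E(A)_{k+1}=\mathbb E[b(A)(A)_k]$. The bound $b(x)\le\ell\sigma+(1-\ell)x$ gives
$$\mathbb E(A)_{k+1}\le(\sigma+k/\ell)\,\mathbb E(A)_k\le(1+kK)\sigma\,\mathbb E(A)_k.$$
Hence $\|A\|_p\le C\sigma$.

Taking $i=a_*+1$ in (22) gives $\mathbb P(A\ge\sigma/2)\ge1/C$, so $\mathbb EA\ge\sigma/C$. Concavity gives $b_1\ge b_0/2$, so $\pi_1\le4K\pi_2$. Consequently
$$(\mathbb EA)^2\le\mathbb E[A^2]\le\pi_1+2\,\mathbb E(A)_2\le C\,\mathbb E(A)_2.$$

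Finally, put $V=|A-a_*|+1$. Applying (24) to $v(a)=(a-a_*)^k$, followed by Hölder's inequality, gives
$$\|V\|_{2k}^{2k}\le C+C(\sigma/\ell)\|V\|_{2k}^{2k-2}.$$
Thus $\|V\|_p\le C\sqrt{\sigma/\ell}$. Since $|\mu(A)|\le\ell V+KV^2/(2N)$, (2) now gives $\|\mu(A)\|_p\le C\sqrt{\ell\sigma}$. This completes the proof of (4).

## Appendix 2: Mean and variance of the cubic statistic

### The mean

Consider a linear system with non-negative off-diagonal coefficients, non-negative initial data and row sums bounded by $C$ in absolute value. Its solution lies between $e^{-Ct}$ times the smallest initial entry and $e^{Ct}$ times the largest. The row sums of (6) are $b_{a+1}-b_a-1$. For $t\le1$ we therefore have $1/C\le g_t\le C$ and $1/C\le r_a\le1$.

Let $\underline r=\min_ar_a$. At an index attaining the minimum, (8) gives
$$y_a\le\kappa_a+(b_{a+2}-b_{a+1})(1-\underline r)+1-1/\underline r\le K/N+C(1-\underline r).$$
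The same upper bound holds for $\frac d{dt}(1-\underline r)$ almost everywhere. Gronwall's inequality gives $1-\underline r\le C/N$ for $t\le1$.

Since $b\le2N$, the row sums of (9) are now also bounded by $C$ in absolute value. As $\kappa_a\ge1/(KN)$, we obtain $y_a\ge1/(CN)$ for $t\le1$. By (1), $\sum_a\pi_ab_ab_{a+1}=\mathbb E(A)_2$. Hence (5), (7) and (4) give
$$\rho(s,t)-\rho(t,s)\ge\frac{\sigma^2(t-s)}{CN}\qquad(0\le s<t\le1).$$
Substituting in (10), and noting that $S$ has at least $T/3$ terms, proves the first part of (19).

### The variance

Let $X_k$ be the number of spikes in $(k+1,k+2]$ minus the number in $(k,k+1]$. Let $M^+$ and $M^-$ be the compensated counting processes of spikes and deactivations. Put $\chi=-1$ on $(0,1]$ and $\chi=1$ on $(1,2]$, and let $\theta(t)=\min(t,2-t)$.

Integration by parts gives $\int_0^2\chi A_t\,dt=\int_0^2\theta\,dA_t$. Using $b(A)=A+\mu(A)$ and $dA=dM^+-dM^-+\mu(A)\,dt$, we find $X_0=Y_2+Z$, where
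$$Y_t=\int_0^t\xi_+\,dM^++\int_0^t\xi_-\,dM^-,\qquad Z=\int_0^2\xi_+\,\mu(A_t)\,dt,$$
with $\xi_+=\chi+\theta$ and $\xi_-=-\theta$. The corresponding difference $\tilde X_0$ of deactivation counts has the same form, with $\xi_+=\theta$ and $\xi_-=\chi-\theta$. The following estimates apply to both.

For a martingale starting at zero with bounded jumps, the Burkholder–Rosenthal inequality states that $\|Y_t\|_p\le C\big(1+\|\langle Y\rangle_t\|_{p/2}^{1/2}\big)$ for $p\ge2$. With (2) and (4), it gives, for $t\le2$,
$$\|Y_t\|_p+\|A_t-A_0\|_p\le C\sqrt\sigma,\qquad \|Z\|_p\le C\sqrt{\ell\sigma}.$$
In particular $\mathbb E[X_0^6]\le C\sigma^3$ and $\|X_0^3-Y_2^3\|_2\le C\sigma\sqrt{\ell\sigma}$.

Itô's formula for jump processes gives
$$\mathbb E[Y_2^3\mid A_0]=\int_0^2\mathbb E\Big[3Y_t\big(\xi_+^2b(A_t)+\xi_-^2A_t\big)+\xi_+^3b(A_t)+\xi_-^3A_t\;\Big|\;A_0\Big]dt.$$
Since $\mathbb E[Y_t\mid A_0]=0$, in the first term we may replace $b(A_t)$ by $b(A_t)-b(A_0)$ and $A_t$ by $A_t-A_0$. As $|b'|\le C$, the whole expression has $L^2$ norm at most $C\sigma$. Using $\ell\sigma\ge1/K$, both
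$$\psi(a)=\mathbb E[X_0^3\mid A_0=a]\quad\text{and}\quad\tilde\psi(a)=\mathbb E[\tilde X_0^3\mid A_0=a]$$
have squared $L^2(\pi)$ norm at most $C\ell\sigma^3$.

Reversibility of $A$ gives $\mathbb E[X_0^3\mid A_2]=-\tilde\psi(A_2)$. By (3), the spectral gap of $G$ is at least $\ell/C$. For $k\ge2$ the Markov property therefore yields
$$\big|\operatorname{Cov}(X_0^3,X_k^3)\big|=\big|\operatorname{Cov}\big(\tilde\psi(A_2),\psi(A_k)\big)\big|\le C\ell\sigma^3e^{-(k-2)\ell/C}.$$
These terms sum to at most $C\sigma^3$, and those with $k=0,1$ are bounded by $\mathbb E[X_0^6]$. This proves the second part of (19).

## Appendix 3: Arbitrary connectivity

Let a quiescent neuron $i$ fire at the positive rate $f\big(h_i+\sum_{j\ne i}w_{ij}a_j/N\big)$, where $a_j\in\{0,1\}$ is the state of neuron $j$, $w_{ij}\ge0$ and $f$ is strictly increasing. We show that the stationary pooled spike train is reversible if and only if $w_{ij}=0$ for all $i\ne j$.

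Let $G$ be the generator on $\{0,1\}^N$, $\pi$ its stationary row vector and $U$ the matrix of firing transitions. The density of $N+1$ spikes with gaps $t_1,\dots,t_N$ is
$$\pi Ue^{t_1G}U\cdots e^{t_NG}U1.$$
Reversibility requires its derivatives in $t_1$ and $t_N$ to agree at the origin.

The matrix $U^N$ has a single non-zero entry $\zeta>0$, leading from the fully quiescent state $\mathbf 0$ to the fully active state. The two derivatives are therefore
$$\pi UGU^N1=\pi(\mathbf 0)\,\zeta\sum_if(h_i),\qquad \pi U^NGU1=\pi(\mathbf 0)\,\zeta\sum_if\Big(h_i+\sum_{j\ne i}\frac{w_{ij}}N\Big).$$
They agree only if every connection vanishes. Conversely, without connections the spike train is a superposition of independent stationary renewal processes, each of which is reversible.
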